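\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\title{\large\textbf{Storage-Rate-Distortion Trade-off of Sequential Massive Random Access\\ to Gaussian Sources with Segment-Limited Extraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Sequential Massive Random Access (SMRA), a server answers each request with an excerpt of a stored bitstream and never re-encodes. We ask how much storage brings every client close to its own Wyner-Ziv bound. The source is a sequence of independent Gaussian frames of $n$ correlated samples, and an excerpt consists of at most $m$ contiguous segments. We first show that, under a small-distortion condition and for encoders that see only the source, any code can be replaced by Gaussian test channels. For $m=1$, this reduces the minimum storage to a matrix covering number, for any number of non-degraded side informations. We then let the conditional covariance have a fixed spectrum, bounded away from zero and infinity, and an arbitrary eigenbasis. For distortions below the smallest eigenvalue and a small rate loss $\eps$, the storage is at least $\exp((b-o(1))n^2/m)$, where $b$ is an explicit difference of free entropies. For fixed $m$, this exponent is tight up to a term that vanishes with $\eps$, for every spectrum of finite free entropy. It is exactly tight for small $\eps$ when the precision spectrum has a semicircular factor. Finally, for atomless spectra and $m=o(n)$, we obtain the leading term of the exponent as $\eps\to0$ at every distortion level.
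\end{abstract}

\section{Introduction}

In Sequential Massive Random Access (SMRA)~\cite{smra16}, correlated sources are compressed once and kept on a server. A client that requests a source already holds another one, its predecessor, and uses it as side information. The server is told which predecessor this is, but all it can do is cut an excerpt out of the stored bitstream. For lossless coding of i.i.d.\ sources, this restriction is free. One bitstream, as long as the worst client needs, serves every client at its own conditional entropy~\cite{smra16}.

Dupraz, Maugey, Roumy and Kieffer~\cite{smra18} asked whether this double optimality survives for lossy coding of Gaussian sources with memory. They identified the obstacle: the best transform for a client is the conditional Karhunen-Lo\`eve transform (KLT)~\cite{gdv}, which depends on the predecessor. They gave an achievable region for Toeplitz covariances, which asymptotically share the Fourier basis. Two questions remain. How much must be stored when the conditional KLTs really differ? And can any code do better than Gaussian test channels?

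We study these questions when an excerpt consists of at most $m$ contiguous segments. The incremental codes of~\cite{smra16,smra18} have $m=1$. The source is a sequence of independent Gaussian frames of dimension $n$, and codes may be nonlinear and act on any number of frames. There are three contributions.

First, we prove a converse for any finite set of predecessors, with no degradedness or commutation assumption. It requires small distortions and an encoder that sees only the source. For $m=1$ it is matched by Gaussian test channels, up to an arbitrarily small rate slack and a storage factor that depends neither on $n$ nor on the number of predecessors.

Second, we compute the storage exponent when the conditional covariance has a fixed spectrum, bounded away from zero and infinity, and an arbitrary eigenbasis. Let $\mu$ be the spectrum of its inverse, with finite logarithmic energy. Let the distortion $D$ be below the smallest eigenvalue of the covariance, and let $m$ be fixed. The storage rate $S$ that keeps all clients within $\eps$ nats of the Wyner-Ziv bound satisfies
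\[
\frac{m\log S}{n^2}=\frac14\log\frac{D^2}{4\eps}+\frac18+\frac12\iint\log|x-y|\,d\mu(x)\,d\mu(y)+o(1)
\]
as $n\to\infty$ and then $\eps\to0$. If $\mu$ has a semicircular factor, we give the exponent exactly for all small $\eps$.

Third, for atomless spectra and $m=o(n)$, we give the leading term of the exponent as $\eps\to0$ at every distortion level. The last two results hold even if the encoder sees all the predecessors. With few segments, therefore, double optimality fails by a factor that is exponential in $n^2/m$.

Section~\ref{sec:def} defines the codes and the source model. Section~\ref{sec:known} reviews earlier bounds. Section~\ref{sec:results} states and proves the results, and ends with two examples.

\section{Lossy source coding for SMRA with few segments}\label{sec:def}

\subsection{Notations}

Logarithms are natural and rates are in nats. A frame $X$ is a random vector in $\mathbb{R}^n$, and $\Xv=(X_1,\dots,X_T)$ is a sequence of $T$ frames. Matrices act on such sequences frame by frame. The symbol $\preceq$ is the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm.

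For compactly supported laws on $\mathbb{R}$, $\check\nu$ is the image of $\nu$ under $x\mapsto-x$, and $\boxplus$ is free convolution. We call $\beta$ a \emph{factor} of $\nu$ if $\nu=\beta\boxplus\rho$ for some compactly supported law $\rho$. Up to normalization, the free entropy~\cite{voiculescu} of $\nu$ is
\[
\chi(\nu)=\frac12\iint\log|x-y|\,d\nu(x)\,d\nu(y).
\]
A semicircle law of variance $v$ has $\chi=\frac14\log v-\frac18$. We write $G_n(\nu)$ for the diagonal matrix of the quantiles of $\nu$ of orders $(i-\frac12)/n$, $1\le i\le n$.

\subsection{Coding scheme definition}

Each source is coded separately in~\cite{smra18}, so we fix one requested source $X$. Its possible predecessors are $Y_j$, for $j$ in a finite set $\Jc$.

\begin{definition}[SMRA code with $m$ segments]
A code of length $T$ consists of
\begin{itemize}
\item an \emph{offline encoder}, which produces a string of $nTS/\log2$ bits. It is \emph{blind} if its only input is $\Xv$, and \emph{informed} if it also sees $(\Yv_j)_{j\in\Jc}$;
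\item for each $j$, an \emph{online extractor}, which sends the bits in a fixed \emph{read set} of $nTR_j/\log2$ positions. This set is a union of at most $m$ intervals;
\item for each $j$, a \emph{decoder}, which forms an estimate $\hat\Xv$ from these bits and $\Yv_j$. Its error matrix is $E_j=\frac1T\sum_t\E(X_t-\hat X_t)(X_t-\hat X_t)^{\top}$, and its distortion is $D_j=\frac1n\tr E_j$.
\end{itemize}
\end{definition}

The definition in~\cite{smra18} allows informed encoders and does not limit $m$. The scheme constructed there is blind and sends a prefix.

\subsection{Gaussian source model with memory}

The frames $(X_t,(Y_{j,t})_{j\in\Jc})$ are i.i.d.\ in $t$, centered and jointly Gaussian. The memory lies inside a frame. We write $A_0^{-1}$ for the covariance of $X$ and $A_j^{-1}$ for its covariance given $Y_j$. Both are positive definite. A Gaussian test channel $U=Q^{1/2}X+Z$, with $Q\succeq0$ and $Z\sim\mathcal N(0,I)$, gives client $j$ the rate and error matrix
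\begin{equation}\label{eq:gauss}
R_j(Q)=\frac1{2n}\log\det(I+A_j^{-1}Q),\qquad E_j(Q)=(A_j+Q)^{-1}.
\end{equation}

For the asymptotic results, fix a law $\mu$ on $[a_-,a_+]\subset(0,\infty)$ and any $A_0\preceq a_-I$. Let $\Ac_n$ be the set of all matrices $OG_n(\mu)O^\top$ with $O$ orthogonal. Clients with $A_j\in\Ac_n$ have the same Wyner-Ziv function but different conditional KLTs. For $0<D<\int a^{-1}d\mu(a)$, the limit of this function is given by reverse waterfilling at a level $\theta$:
\begin{equation}\label{eq:wf}
D=\int\min(\theta,1/a)\,d\mu(a),\qquad R^*(D)=\frac12\int\max\Big(0,\log\frac1{a\theta}\Big)d\mu(a).
\end{equation}
It is attained by $Q=(I/\theta-A_j)_+$.

\begin{definition}[Storage exponent]
For a finite set of predecessors with all $A_j\in\Ac_n$, take the infimum of $S$ over informed codes with $m$ segments, of any length, such that $R_j\le R$ and $D_j\le D$ for all $j$. Let $S_{n,m}(R,D)$ be the supremum of this quantity over all such sets. With $m$ allowed to depend on $n$, put
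\[
\underline s(D,\eps)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac m{n^2}\log S_{n,m}\big(R^*(D)+\eps+\delta,\,D+\delta\big),
\]
and define $\overline s(D,\eps)$ in the same way with $\limsup$.
\end{definition}

\section{Source coding performance: known bounds}\label{sec:known}

Each transmission rate is at least the Wyner-Ziv rate~\cite{wz}, and $S\ge\max_jR_j$. The achievable region of~\cite{smra18} is derived from the white test channel $Q=qI$ and a component-wise rate allocation, which presupposes a common eigenbasis.

Storage alone is the Heegard-Berger problem~\cite{hb}. For non-degraded Gaussian side information, Watanabe~\cite{watanabe} and Unal and Wagner~\cite{uw} solved several cases with two decoders. Ng et al.~\cite{ng} treated many decoders for a scalar source, where the side informations are degraded. Harbuzova, Ordentlich and Polyanskiy~\cite{hop} studied a dual universality problem. They proved that the curve of the white test channel is always within $0.11$ bit of waterfilling, so the whole trade-off below takes place at rate losses under $0.11$ bit. We know of no earlier bound on the storage needed to close this gap.

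Our proofs borrow several ideas. Comparing decoders with one enhanced decoder comes from~\cite{wss,uw}. Counting read sets is the usual reduction from data structures to communication~\cite{mnsw}. Chou, Effros and Gray~\cite{ceg} viewed the choice of a family of codes as a quantization of the source statistics. Theorem~\ref{th:exact} uses matrix versions of the Shannon lower bound, of its asymptotic tightness~\cite{lz}, and of successive refinement~\cite{ec}.

\section{Minimum storage for correlated Gaussian vectors}\label{sec:results}

Give each client a weight matrix $W_j\succeq0$ and a budget $\ell_j\le\bar\ell$. A code \emph{meets} the budgets $\ell=(\ell_j)$ if
\[
R_j+\frac1{2n}\tr(W_jE_j)\le\ell_j\qquad\text{for all }j\in\Jc .
\]
The choice $W_j=I/\theta_j$ corresponds to mean squared error at water level $\theta_j$. Let $K(\ell)$ be the smallest size of a list of matrices $Q\succeq0$ that contains, for every $j$, a matrix with $R_j(Q)+\frac1{2n}\tr(W_jE_j(Q))\le\ell_j$.

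\begin{theorem}\label{th:cover}
Suppose that some matrix $A_*$ satisfies
\begin{equation}\label{eq:sandwich}
A_j\preceq A_*\preceq A_j+W_j\qquad\text{for all }j\in\Jc .
\end{equation}
Then, for every $\delta>0$, every blind code with $m$ segments that meets $\ell$ satisfies
\begin{equation}\label{eq:th1}
\Big(1+\frac{4mS}\delta\Big)\Big(3+\frac{4m\bar\ell}\delta\Big)\ge K(\ell+\delta)^{1/m}.
\end{equation}
Conversely, if $K(\ell)<\infty$, some blind code with one segment meets $\ell+\delta$ with $S\le(\bar\ell+\delta)K(\ell)$.
\end{theorem}

For mean squared error and eigenvalues of $A_j$ in $[a_-,a_+]$, condition~\eqref{eq:sandwich} holds when $\theta_j(a_+-a_-)\le1$ for all $j$. This includes all water levels below the smallest conditional variance $1/a_+$, and the levels may differ between clients.

For $\eps\in(0,\frac12)$, let $c\in(0,1)$ be the solution of $2\eps=1+\frac{1-c}c\log(1-c)$, and put
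\begin{equation}\label{eq:b}
b(D,\eps)=\chi(\mu)+\frac14\log\frac{D^2}c-\frac12-\frac1{4c}-\frac{(1-c)(1+3c)}{4c^2}\log(1-c).
\end{equation}
As $\eps\to0$, we have $b(D,\eps)=\chi(\mu)+\frac14\log\frac{D^2}{4\eps}+\frac18+O(\eps)$.

\begin{theorem}\label{th:exact}
Assume that $\chi(\mu)>-\infty$ and $0<D<1/a_+$.
\begin{itemize}
\item[(a)] If $(1+c)D(a_+-a_-)\le1$, which holds for all small $\eps$, and if $m\log m=o(n^2)$, then $\underline s(D,\eps)\ge b(D,\eps)$.
\item[(b)] If $m$ is fixed, then $\overline s(D,\eps)\le b(D,\eps)+o(1)$ as $\eps\to0$.
\item[(c)] If $m$ is fixed, then $\underline s(D,\eps)=\overline s(D,\eps)=b(D,\eps)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\mu$ has a non-degenerate semicircular factor, and $\eps\le\eps_0(\mu,D,m)$;
\item[(ii)] $\mu$ is a semicircle law, $b(D,\eps)\ge b_0$ for some $b_0>0$, and $D\le D_0(\mu,m,b_0)$.
\end{itemize}
Here $\eps_0$ and $D_0$ are positive constants.
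\end{itemize}
\end{theorem}

\begin{theorem}\label{th:all}
Assume that $\mu$ has no atom, that $0<D<\int a^{-1}d\mu(a)$, and that $m=o(n)$. Let $\alpha=\mu(\{a<1/\theta\})$ be the fraction of components that receive a positive rate in~\eqref{eq:wf}. As $\eps\to0$, both $\underline s(D,\eps)$ and $\overline s(D,\eps)$ are
\[
\Big(\frac{\alpha(2-\alpha)}4+o(1)\Big)\log\frac1\eps .
\]
\end{theorem}

In Theorems~\ref{th:exact} and~\ref{th:all}, storage and segments enter only through $m\log S$, which is essentially the length of the addresses of an excerpt. These addresses must describe the client's test channel. All the upper bounds use blind encoders, so in the cases where the bounds meet, seeing the predecessors does not change the exponent.

\subsection{Proof of the reduction to Gaussian test channels}\label{sec:converse}

Fix $A_*$. For $0\prec A\preceq A_*$, put $\Delta=A_*-A$. A pair $(F,E)$ of positive definite matrices is \emph{admissible for $A$ at rate $R$} if
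\begin{equation}\label{eq:adm}
E\preceq A^{-1},\qquad F\preceq(E^{-1}+\Delta)^{-1},\qquad 2nR\ge-\log\det(AF)-\log\det(I+\Delta E).
\end{equation}
The point of the next lemma is that $F$ does not depend on the client.

\begin{lemma}\label{lem:ext}
\begin{itemize}
\item[(i)] Let $V$ be the output of any channel with input $\Xv$. There is a matrix $F$, depending only on $A_*$ and on the law of $(\Xv,V)$, with the following property. Let $\Yv$ be a predecessor with conditional precision $A\preceq A_*$, such that $V-\Xv-\Yv$ is a Markov chain and $I(\Xv;V|\Yv)\le nTR<\infty$. Let $E$ be the error matrix of $\E[\Xv|V,\Yv]$. Then $(F,E)$ is admissible for $A$ at rate $R$.
\item[(ii)] If $(F,E)$ is admissible for $A$ at rate $R$, then $Q=F^{-1}-A_*\succeq0$, and for every $W\succeq\Delta$,
\begin{equation}\label{eq:ext}
2nR+\tr(WE)\ge\log\det(I+A^{-1}Q)+\tr\big(W(A+Q)^{-1}\big).
\end{equation}
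\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\Yv'=\Delta^{1/2}\Xv+\Zv$, with fresh standard Gaussian noise. Given $(Y,Y')$, a frame has precision $A_*$. The conditional mean $\E[X|Y,Y']$ is a sufficient statistic for $X$, and its joint law with $X$ depends only on $A_0$ and $A_*$. By the Markov chain, the error matrix $F$ of $\E[\Xv|V,\Yv,\Yv']$ is therefore the same for all predecessors.

Let $e_t=X_t-\E[X_t|V,\Yv]$. Given $(V,\Yv)$, observing $\Yv'$ amounts to observing the vectors $\Delta^{1/2}e_t+Z_t$. The Gaussian maximum entropy bound and the concavity of $\log\det$ give
\begin{align*}
h(\Xv|V,\Yv)&=h(\Xv|V,\Yv,\Yv')+I(\Xv;\Yv'|V,\Yv)\\
&\le\tfrac T2\log\det(2\pi eF)+\tfrac T2\log\det(I+\Delta E).
\end{align*}
Since $h(\Xv|\Yv)=\frac T2\log\det(2\pi eA^{-1})$, this is the last inequality in~\eqref{eq:adm}. It also shows that $F\succ0$. Conditioning reduces error matrices, so $F\preceq E\preceq A^{-1}$.

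Finally, estimate every $e_t$ from $\Delta^{1/2}e_t+Z_t$ with the same linear map $(E^{-1}+\Delta)^{-1}\Delta^{1/2}$. The resulting error matrix, averaged over $t$, is $(E^{-1}+\Delta)^{-1}$, and it dominates $F$.

(ii) By~\eqref{eq:adm}, $F^{-1}\succeq E^{-1}+\Delta\succeq A_*$. Hence $Q\succeq0$ and $E\succeq E_Q:=(A+Q)^{-1}$. Since $F^{-1}=E_Q^{-1}+\Delta$, the last inequality in~\eqref{eq:adm} reads
\[
2nR\ge\log\det(I+A^{-1}Q)-\big[\log\det(I+\Delta E)-\log\det(I+\Delta E_Q)\big].
\]
The gradient of $M\mapsto\log\det(I+\Delta M)$ at any $M\succeq0$ is $\Delta^{1/2}(I+\Delta^{1/2}M\Delta^{1/2})^{-1}\Delta^{1/2}$, which is $\preceq\Delta\preceq W$. As $E-E_Q\succeq0$, the bracket is at most $\tr W(E-E_Q)$.
\end{proof}

\paragraph{Counting the read sets:}
Consider a code with all $R_j\le R$. Cut the stored string into cells of
\[
g=\max\Big(1,\Big\lfloor\frac{\delta nT}{2m\log2}\Big\rfloor\Big)\ge\frac{\delta nT}{4m\log 2}
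\]
bits, and extend each segment to a union of cells. This adds at most $2m(g-1)$ bits to a read set, hence at most $\delta$ to its rate. A segment is now specified by its first cell and its number of cells. The number of distinct extended read sets is therefore at most
\begin{equation}\label{eq:K0}
K_0(S,R,\delta)=\Big[\Big(1+\frac{4mS}\delta\Big)\Big(3+\frac{4mR}\delta\Big)\Big]^m .
\end{equation}
For a blind code that meets $\ell$, apply Lemma~\ref{lem:ext} to the content $V$ of each extended read set. By~\eqref{eq:sandwich} and~\eqref{eq:ext}, one matrix $Q$ meets the budget $\ell_j+\delta$ of every client that uses this set. Thus $K(\ell+\delta)\le K_0(S,\bar\ell,\delta)$, which is~\eqref{eq:th1}.

\paragraph{Informed encoders:}
A string of limited length cannot say much about each of many conditionally independent predecessors. This gives the following statement, in which $A_*=a_+I$.

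\begin{lemma}\label{lem:inf}
Let $S>S_{n,m}(R,D)$ and $\delta>0$. There is a list of at most $K_0(S,R,\delta)$ matrices with the following property. For every $A\in\Ac_n$, there are $F$ in the list and $E$ with $\tr E\le n(D+\delta)$ such that $(F,E)$ is admissible for $A$ at rate $R+2\delta$.
\end{lemma}

\begin{proof}
For each $A$, the suitable matrices $F$ form a closed subset of a fixed compact set. Indeed,~\eqref{eq:adm} gives $F\preceq E\preceq I/a_-$ and bounds $\det F$ from below. By the finite intersection property, it is enough to treat a finite subset of $\Ac_n$.

Give each $A$ in this subset $N$ predecessors of the form $(A-A_0)^{1/2}X+Z$, with independent standard Gaussian noises. Take an informed code for them with storage rate at most $S$, and let $B$ be the stored string. By conditional independence, the $N$ informations $I(B;\Yv|\Xv)$ sum to at most $H(B)$. So each $A$ has a predecessor $\Yv$ with $I(B;\Yv|\Xv)\le\iota:=nTS/N$. Let $V$ be the content of its extended read set.

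Let $\tilde\Yv=(A-A_0)^{1/2}\Xv+\tilde\Zv$ and $\Uv=\sqrt\tau\,\Xv+\Zv'$, with fresh noises and $\tau=\delta/D$. We claim that, for $V'=V$ and for $V'=(V,\Uv)$,
\begin{equation}\label{eq:close}
\big|I(\Xv;V'|\Yv)-I(\Xv;V'|\tilde\Yv)\big|\le CT/\sqrt N,
\end{equation}
where $C$ depends neither on $T$ nor on $N$. We have
\[
I(\Xv;V'|\Yv)=I(\Xv;V')+I(V';\Yv|\Xv)-h(\Yv)+h(\Yv|V'),
\]
and likewise for $\tilde\Yv$. The second term lies in $[0,\iota]$, so it remains to compare the last terms.

Let $p(y|v)$ be the density of $\tilde\Yv$ given $V'=v$. By data processing for the divergence, $h(\Yv|V')$ is within $\iota$ of $-\E\log p(\Yv|V')$. Talagrand's inequality~\cite{talagrand}, applied given $(\Xv,V')$, provides a coupling with $\E|\Yv-\tilde\Yv|^2\le2\iota$. By~\cite{pw}, a density smoothed by standard Gaussian noise satisfies
\[
|\nabla_y\log p(y|v)|\le3|y|+4\,\E\big[\,|(A-A_0)^{1/2}\Xv|\;\big|\;V'=v\big].
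\]
The Cauchy-Schwarz inequality then gives $|\E\log p(\Yv|V')-\E\log p(\tilde\Yv|V')|=O(\sqrt{T\iota})$. This proves~\eqref{eq:close}.

Subtracting the two instances of~\eqref{eq:close}, and using the distortion constraint, we get
\[
I(\Xv;\Uv|V,\tilde\Yv)\le I(\Xv;\Uv|V,\Yv)+\frac{2CT}{\sqrt N}\le\frac{\tau nTD}2+\frac{2CT}{\sqrt N}.
\]
By the I-MMSE relation~\cite{gsv}, the left side is at least $\frac{\tau T}2\tr E$, where $E$ is the error matrix of $\E[\Xv|V,\Uv,\tilde\Yv]$. For large $N$, it follows that $\tr E\le n(D+\delta)$. Since $H(V)\le nT(R+\delta)$, it also follows that $I(\Xv;V,\Uv|\tilde\Yv)\le nT(R+2\delta)$.

Now $(V,\Uv)-\Xv-\tilde\Yv$ is a Markov chain, and the law of $(\Xv,V,\Uv)$ depends only on the extended read set. Lemma~\ref{lem:ext}(i) gives one matrix $F$ for each such set.
\end{proof}

In the cases considered below, $S$ is bounded away from zero by the Wyner-Ziv bound, and $m\log m=o(n^2)$. Then~\eqref{eq:K0} gives
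\begin{equation}\label{eq:KS}
\log K_0(S,R,\delta)\le m\log S+o(n^2).
\end{equation}

\subsection{Proof of achievability}

\begin{lemma}\label{lem:ach}
Let $\Qc_1,\dots,\Qc_m$ be finite lists of positive semidefinite matrices. For each $j\in\Jc$, let $Q_j$ be a sum of one matrix from each list. For every $\delta>0$, there is a blind code with $m$ segments such that $R_j\le R_j(Q_j)+\delta$, $E_j\preceq E_j(Q_j)+\delta I$, and $S\le(\sum_k|\Qc_k|)\max_jR_j$.
\end{lemma}

This is incremental Wyner-Ziv coding as in~\cite{smra16}, with successive decoding. We give a short proof through the Poisson matching lemma~\cite{la}.

\paragraph{Random code generation:}
For each entry $Q$ of each list, draw an independent Poisson process of points $(u,t)\in\mathbb{R}^{nT}\times\mathbb{R}_+$ with Lebesgue intensity. Label each point with an independent infinite string of fair bits.

\paragraph{Encoding:}
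For each entry, select the point that minimizes $t/p_Q(u|\Xv)$, where $p_Q$ is the density of the test channel. The selected $\Uv$ has exactly the law of the test channel output, and different entries are conditionally independent given $\Xv$. Store the longest prefix of its label that any client needs.

\paragraph{Decoding:}
Client $j$ decodes its $m$ descriptions in turn. Let $\Omega$ consist of $\Yv_j$ and the earlier descriptions. The client reads a prefix of $k$ bits of the label, which is one segment. Among the points whose label has this prefix, it selects the one that minimizes $t/p(u|\Omega)$.

\paragraph{Probability of error:}
The conditional Poisson matching lemma bounds the probability of a first error at this step by
\[
\E\min\big\{1,\;2^{-k}p_Q(\Uv|\Xv)/p(\Uv|\Omega)\big\}.
\]
By the law of large numbers, this tends to zero as $T\to\infty$ if $k\log2\ge I(\Xv;\Uv|\Omega)+\delta nT/(2m)$.

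\paragraph{Distortion and rate computation:}
By the chain rule, these $m$ informations sum to $nTR_j(Q_j)$. The client applies the linear least-squares estimator, and outputs zero instead if the norm of the result exceeds a large multiple of $\sqrt T$. The empirical error matrix converges in probability to $E_j(Q_j)$. It is uniformly integrable, so it converges in $L^1$. Since $\Jc$ is finite, one realization of the Poisson processes works for all clients. This proves Lemma~\ref{lem:ach}, and the case $m=1$ completes the proof of Theorem~\ref{th:cover}. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

\paragraph{Facts on random matrices:}
Let $\Gamma_n(\nu,\eta)$ be the set of real symmetric matrices whose spectral law is within $\eta$ of $\nu$ in quadratic Wasserstein distance. By the Hoffman-Wielandt inequality, the spectral laws of $G$ and $G'$ are within $\|G-G'\|_F/\sqrt n$ of each other. Let $C_n$ be the constant in Weyl's formula $dG=C_n\prod_{i<k}|\lambda_i-\lambda_k|\,d\lambda\,dO$. We use three published facts.
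\begin{itemize}
\item[(F1)] For compactly supported $\nu$, both the $\liminf$ and the $\limsup$ of $n^{-2}\log(\vol\Gamma_n(\nu,\eta)/C_n)$ decrease to $\chi(\nu)$ as $\eta\downarrow0$. This remains true if the eigenvalues are confined to an open interval that contains $\supp\nu$~\cite{voiculescu,bag,hp}.
\item[(F2)] If $O$ is Haar distributed, the spectral law of $G_n(\nu)+OG_n(\nu')O^\top$ converges in probability to $\nu\boxplus\nu'$~\cite{cs}.
\item[(F3)] Let $\omega$ be the Marchenko-Pastur law with ratio $c$ and mean $D$. The normalizing constant of the real Wishart law satisfies~\cite{hp}
\[
\frac1{n^2}\log\Big(\frac1{C_n}\int_{E\succ0}(\det E)^{\frac{n(1-c)}{2c}-1}e^{-\frac{n\tr E}{2cD}}\,dE\Big)\to\chi(\omega)+\int\Big(\frac{1-c}{2c}\log x-\frac x{2cD}\Big)d\omega(x).
\]
\end{itemize}
The standard integrals of $\omega$ are $\int\log x\,d\omega=\log D-2\eps$ and
\[
2\chi(\omega)=\log D+\frac12\log c+\frac1{2c}-1+\frac{(1-c)^2}{2c^2}\log(1-c).
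\]
Let $\varpi$ be the image of $\omega$ under $x\mapsto1/x$. Then $\chi(\varpi)=\chi(\omega)-\int\log x\,d\omega$, so that
\begin{equation}\label{eq:pi}
\int\frac{d\varpi(x)}x=D,\qquad\int\log x\,d\varpi(x)=2\eps-\log D,\qquad b(D,\eps)=\chi(\mu)-\chi(\varpi).
\end{equation}
Since $D<1/a_+$, we also have $2R^*(D)=-\log D-\int\log a\,d\mu(a)$.

\paragraph{Lower bound:}
Put $\vartheta=(1+c)D$, $\kappa=1+1/c$ and $f(x)=\log x+1/(\vartheta x)$. The hypothesis of (a) says that $W=I/\vartheta\succeq a_+I-A$ for all $A\in\Ac_n$. Let $S>S_{n,m}(R^*(D)+\eps+\delta,D+\delta)$. By Lemma~\ref{lem:inf}, Lemma~\ref{lem:ext}(ii) and~\eqref{eq:pi}, there are at most $K_0$ matrices $Q\succeq0$ such that, for large $n$, each $A\in\Ac_n$ has one with
\[
\frac1n\tr f(A+Q)\le\int f\,d\varpi+O(\delta).
\]

Let $\Gamma'$ be the set of matrices in $\Gamma_n(\mu,\delta)$ with eigenvalues in $(a_-/2,2a_+)$. Each of them is within $2\delta\sqrt n$ of $\Ac_n$ in Frobenius norm, and $f$ is Lipschitz on $[a_-/2,\infty)$. Hence $\Gamma'$ is covered by $K_0$ translates of
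\[
\mathcal B=\Big\{B\succ0:\ \frac1n\tr f(B)\le\int f\,d\varpi+C\delta\Big\}.
\]
By the definition of $\mathcal B$,
\[
\vol\mathcal B\le\exp\Big(\frac{\kappa n^2}2\Big(\int f\,d\varpi+C\delta\Big)\Big)\int_{B\succ0}e^{-\frac{\kappa n}2\tr f(B)}\,dB .
\]
Substitute $B=E^{-1}$, so that $dB=(\det E)^{-n-1}dE$. The integral becomes the one in (F3), whose limit equals $\chi(\varpi)-\frac\kappa2\int f\,d\varpi$. Thus, for large $n$,
\[
\vol\mathcal B\le C_n\exp\big(n^2(\chi(\varpi)+O(\delta))\big).
\]
By (F1), $\vol\Gamma'\ge C_n\exp(n^2(\chi(\mu)-o(1)))$. It follows that $\log K_0\ge n^2(b(D,\eps)-O(\delta))$, and~\eqref{eq:KS} proves (a).

\paragraph{One refinement step:}
Each segment will add a matrix to the client's precision and narrow its spectrum. The next lemma gives the size of the list needed for one such step.

\begin{lemma}\label{lem:step}
Let $\beta,\beta',\nu$ be compactly supported, with $\chi(\beta')>-\infty$ and $\supp\nu\subset[0,\infty)$. Assume one of the following:
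\[
\text{(I)}\ \ \nu=\beta'\boxplus\check\beta\ \text{ and }\ h=\chi(\nu)-\chi(\beta');\qquad
\text{(II)}\ \ \beta=\beta'\boxplus\check\nu\ \text{ and }\ h=\chi(\beta)-\chi(\beta').
\]
For every $\delta>0$ there is $\eta>0$ such that, for large $n$, some list of at most $e^{n^2(h+\delta)}$ positive semidefinite matrices contains, for every $G\in\Gamma_n(\beta,\eta)$, a matrix $Q$ with $G+Q\in\Gamma_n(\beta',\delta)$.
\end{lemma}

\begin{proof}
Let $p$ be the Haar probability that $G_n(\beta)+OG_n(\nu)O^\top\in\Gamma_n(\beta',4\eta)$. We first show that $p\ge e^{-n^2(h+\delta/2)}$ for small $\eta$ and large $n$. Since $p$ is symmetric in $\beta$ and $\nu$, and this step does not use the support condition, it is enough to treat case (I).

Let $B$ be uniform on $\Gamma_n(\beta',\eta)$. It is within $(\eta+o(1))\sqrt n$ of a Haar rotation of $G_n(\beta')$. By (F2), $B-G_n(\beta)\in\Gamma_n(\nu,2\eta)$ with probability at least $\frac12$. Translations preserve volume, so a uniform matrix $Q\in\Gamma_n(\nu,2\eta)$ satisfies $G_n(\beta)+Q\in\Gamma_n(\beta',\eta)$ with probability at least
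\[
\frac{\vol\Gamma_n(\beta',\eta)}{2\vol\Gamma_n(\nu,2\eta)} .
\]
This $Q$ is within $3\eta\sqrt n$ of a Haar rotation of $G_n(\nu)$. So $p$ is at least this ratio, and (F1) gives the claimed bound.

The orbit of $G_n(\beta)$ has an $\eta\sqrt n$-net with $e^{O(n^2)}$ points. Draw $O(n^2)/p$ independent Haar rotations of $G_n(\nu)$. By the union bound, with positive probability every net point is moved into $\Gamma_n(\beta',4\eta)$ by one of them. Every $G\in\Gamma_n(\beta,\eta)$ is within $3\eta\sqrt n$ of the net, so it suffices to take $\eta\le\delta/7$.
\end{proof}

\paragraph{Choice of the steps:}
We work in one of two regimes: $\eps\to0$ with $D$ fixed, or $D\to0$ with $b=b(D,\eps)\ge b_0$. In both, $c\to0$; in the second,~\eqref{eq:b} forces $c=O(D^2)$. The support of $\varpi$ then lies within $O(\sqrt c/D)$ of $1/D$. Its variance is $(1+o(1))c/D^2$, and $\chi(\varpi)=\frac14\log(c/D^2)-\frac18+o(1)$.

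Put $\beta_0=\mu$ and $\beta_m=\varpi$. For $0<k<m$, let $\beta_k$ be the semicircle law with mean $a_++\frac km(\frac1D-a_+)$ and with $\chi(\beta_k)=\chi(\mu)-kb/m$. In the first regime, the widths of $\beta_1,\dots,\beta_m$ tend to zero. In the second, they stay bounded while the spacing of the means grows. So $\supp\beta_k$ eventually lies to the right of $\supp\beta_{k-1}$.

Suppose that Lemma~\ref{lem:step} applies to each pair $(\beta_{k-1},\beta_k)$, with exponent $h_k$. Choose the tolerances from the last step back to the first. We obtain $m$ lists such that every $A\in\Ac_n$ has one matrix from each with $A+Q_1+\dots+Q_m\in\Gamma_n(\varpi,\delta)$. This sum is $\succeq a_-I$, and $\log x$ and $1/x$ are Lipschitz away from zero. By~\eqref{eq:gauss} and~\eqref{eq:pi}, the rate is $R^*(D)+\eps+O(\delta)$ and the distortion is $D+O(\delta)$. Lemma~\ref{lem:ach} gives
\begin{equation}\label{eq:up}
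\overline s(D,\eps)\le m\max_kh_k .
\end{equation}

\paragraph{Proof of (b):}
Use case (I), with $\nu_k=\beta_k\boxplus\check\beta_{k-1}$. This law is supported on $[0,\infty)$ by the ordering of the supports. As $\eps\to0$, we have $b\to\infty$, so the width of $\beta_k$ is negligible compared with that of $\beta_{k-1}$. After a common translation and rescaling, $\check\beta_{k-1}$ is a fixed law and $\nu_k$ converges to it. The functional $\chi$ is upper semicontinuous on laws with uniformly bounded support, so $\chi(\nu_k)\le\chi(\beta_{k-1})+o(1)$. Thus $h_k\le b/m+o(1)$, and~\eqref{eq:up} proves (b).

\paragraph{Proof of (c):}
We show that each $\beta_k$ is a factor of $\beta_{k-1}$. A semicircle law is a factor of any semicircle law of larger variance, and a factor of a factor is a factor. This settles the steps $k<m$.

For the last step, we use a theorem of Bercovici and Voiculescu~\cite{bv}. It states that a function which is holomorphic on $\{|z|<2\}$, real on the real axis, and uniformly close enough to $z$ is the $R$-transform of a compactly supported law. The $R$-transform of $\varpi$, rescaled to $D=1$, is
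\[
\frac{1-c-\sqrt{(1-c)^2-4cz}}{2cz}.
\]
So, once $\varpi$ is centered and normalized to unit variance, its free cumulant of order $i\ge3$ is at most $4^{i-1}(c/(1-c))^{i/2-1}$. Its $R$-transform therefore tends to $z$ uniformly on compact sets as $c\to0$.

Fix $r>1$. Subtracting $R$-transforms and rescaling, we find that for small $c$, the law $\varpi$ is a factor of every semicircle law whose variance is at least $r$ times its own. We apply this to $\beta_{m-1}$, or to the semicircular factor of $\mu$ if $m=1$. In case (i), the ratio of the variances tends to infinity. In case (ii), it is at least $e^{4b_0/m}(1-o(1))$.

Thus $\beta_{k-1}=\beta_k\boxplus\check\nu_k$ for every $k$. It remains to check the sign of $\nu_k$. Take free variables $x\sim\beta_k$ and $y\sim\nu_k$. The conditional expectation of $x-y$ given $y$ is $\operatorname{mean}(\beta_k)-y$, and conditional expectation preserves order. Hence $y\ge\operatorname{mean}(\beta_k)-\max\supp\beta_{k-1}\ge0$. Case (II) now applies with $h_k=b/m$, and~\eqref{eq:up} matches (a). \qed

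\subsection{Proof of Theorem~\ref{th:all}}

In this subsection, constants depend only on $\mu$, $a_\pm$ and $D$.

\paragraph{Lower bound:}
Let $\delta\le\eps$. Apply Lemma~\ref{lem:inf} at rate $R^*(D)+\eps+\delta$ and distortion $D+\delta$, and let $(F,E)$ be the pair obtained for $A\in\Ac_n$. With $F_E=(E^{-1}+\Delta)^{-1}$, the last inequality in~\eqref{eq:adm} gives
\begin{equation}\label{eq:two}
\Big[-\log\det(AE)+\frac{\tr E}\theta\Big]+\big[\log\det F_E-\log\det F\big]\le n\Big(2R^*(D)+\frac D\theta+C\eps\Big).
\end{equation}

On $\{0\prec E\preceq A^{-1}\}$, the first bracket is strongly convex with modulus $a_-^2$. It is minimized by the waterfilling matrix $E^*=\min(\theta I,A^{-1})$, where it equals $n(2R^*(D)+D/\theta+o(1))$. For the second bracket, $F\preceq F_E\preceq I/a_+$ gives
\[
\log\det F_E-\log\det F\ge\tr F_E^{-1}(F_E-F)\ge a_+^2\|F_E-F\|_F^2 .
\]
So~\eqref{eq:two} implies $\|E-E^*\|_F^2+\|F_E-F\|_F^2\le C\eps n$ for large $n$. Moreover,
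\[
F_E-F_{E^*}=(I-F_E\Delta)(E-E^*)(I-\Delta F_{E^*}),
\]
and the outer factors have operator norm at most $2$. Hence $\|F-F_{E^*}\|_F\le r\sqrt n$, with $r=C\sqrt\eps$.

As $A$ ranges over $\Ac_n$, the matrix $F_{E^*}=(a_+I+(I/\theta-A)_+)^{-1}$ ranges over an orbit. This orbit is therefore covered by $K_0$ balls of radius $r\sqrt n$. Its limiting spectral law $\rho$ gives mass $1-\alpha$ to $1/a_+$ and has no other atom. Let $\rho_r$ be the ordinary convolution of $\rho$ with the uniform law on $[0,r]$. By dominated convergence, as $r\to0$,
\[
2\chi(\rho_r)\ge\iint\log(|x-y|+r)\,d\rho(x)\,d\rho(y)-C=\big((1-\alpha)^2+o(1)\big)\log r .
\]
For large $n$, the set $\Gamma_n(\rho_r,r)$ is covered by $K_0$ balls of radius $4r\sqrt n$. By scaling and Weyl's formula, each ball has volume at most $C_n\exp(n^2(\frac12\log r+C))$. Now (F1) gives
\[
\liminf_{n\to\infty}\frac{\log K_0}{n^2}\ge\Big(\frac{1-(1-\alpha)^2}2-o(1)\Big)\log\frac1r .
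\]
Together with~\eqref{eq:KS}, this is the lower bound.

\paragraph{Upper bound:}
We quantize a triangular factor of the waterfilling matrix, and let each segment carry a group of its columns. Let $\eta$ be small. Choose $\theta'$ so that the distortion in~\eqref{eq:wf} is $D-C_1\eta^2$, where $C_1$ is a large constant. This raises the rate by $O(\eta^2)$. For $A\in\Ac_n$, the matrix $Q=(I/\theta'-A)_+$ has rank $d=(\alpha'+o(1))n$, where $\alpha'\to\alpha$ as $\eta\to0$.

By the QR decomposition, $Q=LL^\top$, where $L$ is $n\times d$, has bounded operator norm, and vanishes above its diagonal. Round its entries to the grid $(\eta/\sqrt n)\mathbb Z$, independently and without bias. This gives $\tilde L=L+\Xi$, and we put $\tilde Q=\tilde L\tilde L^\top$. Then $\tr\Xi\Xi^\top\le\eta^2n$ and $\E\|\tilde Q-Q\|_F^2\le C\eta^2n$.

On the positive semidefinite cone, the functions $\log\det(A+\cdot)$ and $\tr(A+\cdot)^{-1}$ have gradients of bounded operator norm and bounded Hessians. In their expansions at $Q$, the terms that are linear in $\Xi$ have mean zero and variance $O(1)$. Hence, for large $n$, some rounding changes both functions by at most $C\eta^2n$, where $C$ does not depend on $C_1$. With $C_1>C$ and $\eta$ a small multiple of $\sqrt\eps$, the test channel $\tilde Q$ has distortion at most $D$ and rate at most $R^*(D)+\eps$.

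Column $i$ of $\tilde L$ has bounded norm and $n-i+1$ free entries, so it takes at most $\eta^{-(n-i+1)}e^{Cn}$ values. Let $Q_k$ be the sum of the outer products of the columns with $i\equiv k\pmod m$. Then $Q_k\succeq0$ and $\tilde Q=Q_1+\dots+Q_m$. There are $\frac12(\alpha'(2-\alpha')+o(1))n^2$ free entries in total, and each group holds at most $n$ more than a $1/m$ share of them. Since $m=o(n)$, the list $\Qc_k$ of possible values of $Q_k$ satisfies
\[
\limsup_{n\to\infty}\ \max_k\frac m{n^2}\log|\Qc_k|\le\frac{\alpha'(2-\alpha')}2\log\frac1\eta+C .
\]
Lemma~\ref{lem:ach} completes the proof. \qed

\subsection{Examples}

\paragraph{First-order Markov source}
Take the covariance with entries $\sigma^2\gamma^{|i-k|}$, $0<\gamma<1$, considered in~\cite{smra18}, and let each predecessor see its spectrum in a different basis. Then $\mu$ is the arcsine law with endpoints $a_\pm=(1\pm\gamma)/(\sigma^2(1\mp\gamma))$, and $2\chi(\mu)=\log\frac{a_+-a_-}4$. For $D<1/a_+$ and fixed $m$, Theorem~\ref{th:exact} gives the exponent
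\[
\frac12\log\frac{\gamma D}{2\sigma^2(1-\gamma^2)\sqrt\eps}+\frac18+o(1)\qquad(\eps\to0).
\]
The arcsine law maximizes $\chi$ on an interval. So, as $\eps\to0$, the Markov spectrum is the most expensive one with a given range of eigenvalues.

For $\sigma^2=1$, $\gamma=1/2$ and $D=0.3$, a single bitstream with the white test channel loses about $0.019$ nat per sample. By~\eqref{eq:b}, bringing this loss down to $0.005$ nat requires $\log S\ge0.29\,n^2/m$ for large $n$.

\paragraph{Semicircular spectrum}
Let $\mu$ be a semicircle law of variance $v$. This is the spectrum of a white precision matrix perturbed by independent Gaussian entries. For small $D$, the white test channel loses $vD^2/4+O(D^3)$, and this is also where $b(D,\eps)$ vanishes to leading order. Case (ii) of Theorem~\ref{th:exact} gives the exact exponent for all rate losses up to any fixed fraction of this value, once $D$ is small enough. To leading order in $D$, the trade-off between the single bitstream and waterfilling is
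\[
\eps=\frac{vD^2}4\,S^{-4m/n^2}.
\]

\section{Conclusion}

We studied the storage that SMRA needs to approach the Wyner-Ziv bound when conditional KLTs differ and each request is served with at most $m$ segments. At small distortions, and for blind encoders, each read set can be replaced by one Gaussian test channel for all the clients that use it. For a fixed spectrum in an arbitrary basis, this leads to the exponent~\eqref{eq:b}. For fixed $m$, that exponent is exact in the cases of Theorem~\ref{th:exact}(c), and tight as $\eps\to0$ whenever $\chi(\mu)$ is finite.

Three questions remain open. When some components receive no rate, or when $m$ grows with $n$, we know only the leading term of the exponent. We do not know whether Theorem~\ref{th:cover} holds without condition~\eqref{eq:sandwich}. Finally, our converse says nothing when the number of segments is of order $n^2$ or more.


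\end{document}
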